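\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hmax}{H_{\max}}
\newcommand{\leqt}{\preccurlyeq_t}
\newcommand{\ltt}{\prec_t}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Short Proof of the Entropy Bound for Small-World Networks and Comparison-Based Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In comparison-based search, a user reaches a hidden target by repeatedly choosing the closer of two objects. In a small-world network, a message reaches its target by repeatedly moving to the neighbor closest to it. Karbasi, Ioannidis and Massouli\'e showed that, with rank-based sampling, both processes take at most $6c^3H\Hmax$ steps on average, where $c$, $H$ and $\Hmax$ are the doubling constant, entropy and max-entropy of the target distribution.

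We give a short proof that treats both processes at once and uses no phases. We draw one random marker from the target's own sampling distribution. The search crosses the marker at most once, and a one-line calculation bounds from below the probability that any given step crosses it. This yields the stronger bound $c^2(1+H)(1+\Hmax)$. We also give a short proof that the associated network design problem is NP-hard.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a user has an object of a database in mind but cannot describe it, as happens when one looks for a face among photographs. The database can still help her. It shows a new candidate next to the best one so far, she keeps whichever looks more like her target, and this goes on until the target appears. Greedy forwarding in a small-world network is similar, with the shortcut edge of the current node supplying the new candidate.

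Karbasi, Ioannidis and Massouli\'e~\cite{KIM} studied both processes when some targets are more popular than others. Their main result \cite[Theorems 2 and 3]{KIM} is that a single sampling rule achieves expected cost at most $6c^3H\Hmax$ in both. This paper simplifies their analysis.
\begin{itemize}
\item We prove this bound by one direct count, with the same sampling rule and with ties between distances allowed. The proof is self-contained.
\item The same count gives $c^2(1+H)(1+\Hmax)$, which saves a factor of order $c$ whenever $H\geq1$.
\item Separately, we reprove the NP-hardness of small-world network design \cite[Theorem 1]{KIM} by a reduction that adds just three vertices to a graph.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:def} and~\ref{sec:problem} set up the notation and the two problems. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:analysis}. Section~\ref{sec:ext} treats queries with several proposals, and Section~\ref{sec:concl} concludes.

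\section{Related Work}\label{sec:related}

Search with a comparison oracle goes back to Goyal, Lifshits and Sch\"utze~\cite{GLS}, and greedy forwarding with random shortcuts to Kleinberg~\cite{Kleinberg}. Shortcuts with probability inversely proportional to rank were studied in~\cite{LNKRT,KLT}. The model and the sampling rule used here are those of~\cite{KIM}. Its authors later achieved search cost $4c^6(1+H)$ with a different algorithm, based on a hierarchy of nets~\cite{RankNets}. That result does not cover the two processes considered here.

The only earlier proof of the bound $6c^3H\Hmax$ that we know is the one in \cite[Sections VII-B and VII-C]{KIM}, which follows Kleinberg's method. It divides the search into phases in which the rank halves. In each phase it selects a median radius, estimates the mass of a ball from both sides, and compares the length of the phase with a geometric random variable. The last phase is handled separately. Our proof needs none of these steps. We keep two elementary ingredients of~\cite{KIM}, an inclusion between balls and a logarithmic bound on the normalizing constant, and prove both in the form we need.

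Bounding a hitting time by the expected progress per step is a standard idea, and our count can be read as an additive drift argument~\cite{HeYao}. Weighting each level by the inverse of its rank is akin to the recurrence bound of Karp, Upfal and Wigderson~\cite{KUW} and to multiplicative drift~\cite{DJW}. Sums of masses divided by cumulative masses also govern the running time of pure and hesitant adaptive search~\cite{ZWSB,BW}. What we add is the observation that the target's own shortcut distribution supplies exactly the right weights, so that the ranks cancel. We use no theorem from these works.

\section{Definitions and Notation}\label{sec:def}

\subsection{Objects and Demand}

Let $\Nn$ be a finite set of objects with a metric $d$, and let $B_x(r)=\{y\in\Nn:d(x,y)\leq r\}$. We write $x\leqt y$ for $d(x,t)\leq d(y,t)$, and $x\ltt y$ for $d(x,t)<d(y,t)$.

A \emph{demand} $\lambda$ is any probability distribution on source--target pairs $(s,t)\in\Nn\times\Nn$. Its second marginal $\mu$ is the \emph{target distribution}, and $\Tt$ is the support of $\mu$.

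\subsection{Entropy and Doubling Constant}

The \emph{entropy} and \emph{max-entropy} of $\mu$ are
\[
H=\sum_{t\in\Tt}\mu(t)\log\frac1{\mu(t)},\qquad \Hmax=\max_{t\in\Tt}\log\frac1{\mu(t)}.
\]
The base of $\log$ may be $2$ or $e$ throughout. The \emph{doubling constant} $c\geq1$ is the least number such that $\mu(B_x(2r))\leq c\,\mu(B_x(r))$ for all $x\in\Tt$ and $r\geq0$.

\subsection{Rank-Based Sampling}

The \emph{rank} of $y$ seen from $x$ is $r_x(y)=\mu(B_x(d(x,y)))$. Each $x\in\Nn$ samples from the following distribution on $\Tt$:
\[
\ell_x(y)=\frac{\mu(y)}{Z_x\,r_x(y)},\qquad\text{where}\quad Z_x=\sum_{y\in\Tt}\frac{\mu(y)}{r_x(y)}.
\]
We put $Z=\max_{x\in\Nn}Z_x$.

\section{Problem Statement}\label{sec:problem}

Each process below produces objects $x_1=s,x_2,\ldots$ and stays at $t$ once it gets there. Its cost $C(s,t)$ is the number of indices $k$ with $x_k\neq t$. Its average cost is $\bar C=\sum_{s,t}\lambda(s,t)\,\E[C(s,t)]$.

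\subsection{Content Search Through Comparisons}

At $x_k\neq t$, \emph{memoryless content search} draws a fresh proposal $y_k$ from $\ell_{x_k}$. The next object $x_{k+1}$ is whichever of $x_k$ and $y_k$ a comparison oracle declares closer to $t$. The oracle may break ties arbitrarily.\footnote{In~\cite{KIM} the cost is written as $\inf\{k:y_k=t\}$, which equals ours for $s\neq t$. If one insists on proposing $t$ even when $s=t$, the expected cost of that pair is $1/\ell_t(t)=Z_t$. By \eqref{eq:Z}, this also satisfies \eqref{eq:pair}.}

\subsection{Small-World Network Design}

Here $\Nn$ carries a set $\Ll$ of directed \emph{local edges} such that, for all $x\neq t$, some $(x,u)\in\Ll$ has $u\ltt x$. A set $\Ss$ of directed \emph{shortcuts} is added. \emph{Greedy forwarding} moves from $x_k$ to an out-neighbor in $\Ll\cup\Ss$ that is closest to $t$. As usual, the choice is local: ties are broken without looking at the shortcuts of unvisited objects.

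The design problem \textsc{SWND} asks, given $\Nn$, $d$, $\Ll$, $\lambda$ and a budget $\beta$, for a possibly random $\Ss$ with $|\Ss|\leq\beta$ that minimizes $\bar C$. In the \emph{rank-based network}, each $x$ independently receives one shortcut, whose endpoint is drawn from $\ell_x$. In this network we let $y_k$ denote the endpoint of the shortcut of $x_k$.

\subsection{Relationship Between the Two Processes}

Both memoryless content search and greedy forwarding in the rank-based network have the following properties while $x_k\neq t$:
\begin{itemize}
\item[(a)] given $x_k=x$, the object $y_k$ has distribution $\ell_x$;
\item[(b)] $x_{k+1}\leqt x_k$ and $x_{k+1}\leqt y_k$.
\end{itemize}
For content search they hold by definition. For forwarding, (b) follows from the greedy choice and the assumption on $\Ll$. In fact each hop gets strictly closer to $t$. So $x_k$ has not been visited before, and its shortcut can be drawn on arrival, which gives (a).

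\section{Main Results}\label{sec:main}

Our main theorem contains Theorems 2 and 3 of~\cite{KIM}.

\begin{theorem}\label{th:main}
For every demand, both memoryless content search and greedy forwarding in the rank-based network satisfy
\begin{equation}\label{eq:new}
\bar C\leq c^2(1+H)(1+\Hmax).
\end{equation}
In particular, if $|\Tt|\geq2$, then
\begin{equation}\label{eq:old}
\bar C\leq 6c^3H\Hmax.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proofmain}. The condition $|\Tt|\geq2$ is implicit in~\cite{KIM} and cannot be dropped. With a single target, the right side of \eqref{eq:old} is zero, whereas a search from $s\neq t$ takes one step.

The second theorem is Theorem 1 of~\cite{KIM}. It is independent of the first and is proved in Section~\ref{sec:proofhard}.

\begin{theorem}\label{th:hard}
\textsc{SWND} is NP-hard.
\end{theorem}

\section{Analysis}\label{sec:analysis}

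\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

Fix $s\in\Nn$ and $t\in\Tt$. For $x\neq t$, let $\rho=d(x,t)$ and $U_x=\{y\in\Tt:y\ltt x\}$, a set containing $t$. Every $y\in U_x$ lies in $B_x(2\rho)$, and $B_x(2\rho)\subseteq B_t(3\rho)$. Doubling twice at $t$ therefore gives
\begin{equation}\label{eq:ball}
r_x(y)\leq\mu(B_t(3\rho))\leq c^2\mu(B_t(3\rho/4))\leq c^2\mu(U_x)\qquad(y\in U_x).
\end{equation}

Draw a \emph{marker} $z$ from $\ell_t$, independently of the whole process. Say that step $k$ \emph{crosses} if $x_{k+1}\leqt z\ltt x_k$. The distance to $t$ never increases, so at most one step crosses. Given $x_k=x\neq t$, property (b) shows that step $k$ crosses whenever $y_k\leqt z\ltt x$. By (a), \eqref{eq:ball} and the identity $\sum_{y\leqt z}\mu(y)=r_t(z)$, this has probability
\begin{equation}\label{eq:key}
\sum_{z\in U_x}\ell_t(z)\sum_{y\in\Tt:\,y\leqt z}\ell_x(y)
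\;\geq\;\sum_{z\in U_x}\frac{\mu(z)}{Z_t\,r_t(z)}\cdot\frac{r_t(z)}{c^2Z\,\mu(U_x)}
\;=\;\frac1{c^2ZZ_t}.
\end{equation}
Summing over the steps,
\begin{equation}\label{eq:count}
1\;\geq\;\sum_{k\geq1}\Pr(\text{step $k$ crosses})\;\geq\;\sum_{k\geq1}\frac{\Pr(x_k\neq t)}{c^2ZZ_t}\;=\;\frac{\E[C(s,t)]}{c^2ZZ_t}.
\end{equation}

To bound the normalizing constants, take any $x\in\Nn$ and list $\Tt$ as $w_1,w_2,\ldots$ by nondecreasing distance from $x$. Put $q_i=\mu(w_1)+\dots+\mu(w_i)$. Since $r_x(w_i)\geq q_i$,
\begin{equation}\label{eq:Z}
Z_x\leq1+\sum_{i\geq2}\frac{q_i-q_{i-1}}{q_i}\leq1+\int_{q_1}^1\frac{du}{u}\leq1+\log\frac1{\mu(w_1)}.
\end{equation}
Thus $Z\leq1+\Hmax$. For $x=t$ we have $w_1=t$, so \eqref{eq:count} gives
\begin{equation}\label{eq:pair}
\E[C(s,t)]\leq c^2(1+\Hmax)\Big(1+\log\frac1{\mu(t)}\Big).
\end{equation}
Averaging over $\lambda$ proves \eqref{eq:new}.

Finally, let $|\Tt|\geq2$. Given $t\in\Tt$, choose another $x\in\Tt$. The ball $B=B_x(d(x,t)/2)$ misses $t$ and its double contains $t$, so $\mu(t)\leq(c-1)\mu(B)\leq(c-1)(1-\mu(t))$. Hence $1\leq c(1-\mu(t))\leq c\log(1/\mu(t))$. Averaging gives $1\leq cH$, and so $1+H\leq2cH$. Also $\Hmax\geq\log2>1/2$, so $1+\Hmax\leq3\Hmax$. Thus \eqref{eq:new} implies \eqref{eq:old}. \done

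\subsection{Proof of Theorem~\ref{th:hard}}\label{sec:proofhard}

Like~\cite{KIM}, we reduce from the NP-complete problem \textsc{DominatingSet}~\cite{GJ}. Its input is a graph $G=(V,E)$ on $n$ vertices and an integer $1\leq k\leq n$. It asks whether some set $A$ of $k$ vertices contains a neighbor of every vertex outside $A$.

Add a path $s,a,b$ on three new vertices, and join $b$ to all of $V$. Let $\Nn$ be the vertex set of the new graph, $d$ its shortest-path metric, and $\Ll$ its edges, taken in both directions. Shortest paths show that $\Ll$ has the required property. Let $\lambda$ be uniform on $\{s\}\times V$, and let $\beta=k$. We claim that the optimum is at most $2-k/n$ exactly when $G$ has a dominating set of size $k$.

The cost of a random shortcut set is an average of costs of fixed ones, so it suffices to consider a fixed $\Ss$. Let $A=\{v\in V:(s,v)\in\Ss\}$. Targets in $A$ cost one hop and all others cost at least two, so
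\[
n\bar C\geq2n-|A|\geq2n-k.
\]
Equality throughout holds if and only if $|A|=k$, which forces $\Ss=\{s\}\times A$, and every $v\in V\setminus A$ costs exactly two hops. For such an $\Ss$ the second hop is local. So $v$ costs two hops if and only if some out-neighbor of $s$ is adjacent to $v$. Since $d(s,v)\geq3$, that out-neighbor must lie in $A$. Equality is therefore attainable exactly when some $k$-set dominates $G$. \done

\emph{Remark.} The reduction in~\cite{KIM} also shows hardness on rectangular grids with the Manhattan metric. Ours does too if we start from the theorem of Clark, Colbourn and Johnson~\cite{CCJ} that \textsc{DominatingSet} is NP-complete for the subgraphs of the square lattice induced by given finite sets $V\subset\mathbb Z^2$. Indeed, we used only that $G$ is an induced subgraph of a connected graph with a vertex $s$ at distance at least $3$ from $V$. After shrinking each run of empty rows or columns to a single one, a rectangle with sides $O(n)$ serves as that graph.

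\section{Extensions}\label{sec:ext}

Following \cite[Section VIII-A]{KIM}, suppose that each query presents $\kappa$ independent proposals from $\ell_{x_k}$. The search keeps the object closest to $t$ among these and $x_k$.

\begin{theorem}
With $\kappa$ proposals per query,
\[
\bar C\leq\Big(1+\frac{c^2(1+\Hmax)}{\kappa}\Big)(1+H).
\]
\end{theorem}

\begin{IEEEproof}
Put $K=c^2Z$, and let $x_k=x\neq t$ and $z\in U_x$. By \eqref{eq:ball}, each proposal $y$ satisfies $y\leqt z$ with probability at least $p=r_t(z)/(K\mu(U_x))$, and $p\leq1/K$. Some proposal does so with probability at least
\[
1-e^{-\kappa p}\geq\frac{\kappa p}{1+\kappa p}\geq\frac{r_t(z)}{(1+K/\kappa)\,\mu(U_x)}.
\]
Using this in place of the inner sum in \eqref{eq:key} gives $\E[C(s,t)]\leq(1+K/\kappa)Z_t$. Now apply \eqref{eq:Z} and average over $\lambda$.
\end{IEEEproof}

The bound stated in~\cite{KIM} for this setting is $6c^3H\Hmax/\kappa$. It needs an additive term when $\kappa$ is large, because a search from $s\neq t$ makes at least one query.

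\section{Conclusions}\label{sec:concl}

The entropy bound of~\cite{KIM} comes down to the inequality $\E[C(s,t)]\leq c^2ZZ_t$. Both logarithmic factors are normalizing constants: the max-entropy comes from that of the proposal, and the entropy from that of the marker. For the hard instances of \cite[Theorem 4]{KIM}, the lower bound on any search policy has order $cH/\log c$. We leave open whether the factor $c^2$ can be lowered for memoryless search.

\end{document}
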